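# A short proof of the derivative formula for the stability radius in compliance optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz and Ciligot-Travain computed the topological derivative of the stability radius of an elastic structure in terms of its critical loads and of a dual variable. We give a short, self-contained proof of their formula and of the duality and Hadamard semidifferentiability theorems on which it rests. As in their work, load perturbations are parameterized by a compact injective operator on a Hilbert space, and the threshold exceeds the nominal compliance. Regarding the variation of the domain, we only assume that the compliance of each fixed load has a right derivative. The same argument treats the worst case compliance.

*2020 Mathematics Subject Classification.* 49Q10, 49Q12, 74P05, 90C20, 90C31.

*Key words and phrases.* Stability radius, compliance, topological derivative, trust region subproblem.

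## Introduction

Let an elastic structure $\Omega$ carry an uncertain load $\bar f_\Omega+B_\Omega\xi$, where $\xi$ ranges over a Hilbert space and $B_\Omega$ is compact and injective. Its compliance $C_\Omega(\xi)$ is a quadratic function of $\xi$. Given a threshold $\alpha>C_\Omega(0)$ or a radius $r>0$, robustness can be measured by
$$J_{SR}(\Omega)=\inf_{C_\Omega(\xi)\ge\alpha}\tfrac12\|\xi\|^2\qquad\text{or}\qquad J_{WC}(\Omega)=\sup_{\|\xi\|\le r}C_\Omega(\xi).$$
The number $\sqrt{2J_{SR}(\Omega)}$ is the stability radius, and $J_{WC}(\Omega)$ is the worst case compliance studied in [3, 6].

The main result of Amstutz and Ciligot-Travain [1, Theorem 4.3] is the derivative of $J_{SR}$ along a family of domains $\Omega_t$. It takes the form
$$\frac{d}{dt}\big[J_{SR}(\Omega_t)\big]_{|t=0}=\min_{\xi\in\Xi}\ \bar\mu\,\frac{d}{dt}\big[C_{\Omega_t}(\xi)\big]_{|t=0},$$
where $\Xi$ is the set of critical loads and $\bar\mu$ solves the dual problem. It depends on the description of $\Xi$ and $\bar\mu$ in [1, Theorem 2.5] and on the Hadamard semiderivative in [1, Theorem 3.6]. We reprove all three statements. We also weaken the differentiability hypothesis: the derivative on the right need only exist for each fixed $\xi$, whereas [1] requires a remainder $O(t^{1+\delta})$.

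The proof in [1] first obtains a minimizer by weak compactness. It then passes through necessary optimality conditions of first and second order, abstract Lagrangian duality, and a study of the dual function. The semiderivative is bounded separately from above and from below, following [2, Theorem 4.24], with feasible paths supplied by the implicit function theorem.

None of these steps is needed here. We construct a solution of
$$\xi+\mu\nabla C_\Omega(\xi)=0,\qquad C_\Omega(\xi)=\alpha,\qquad -1/\lambda\le\mu\le0$$
by the intermediate value theorem, $\lambda$ being the largest eigenvalue of the Hessian of $C_\Omega$. One inequality, (2.2) below, shows that such a pair solves both the primal and the dual problem. The same inequality, written for two domains, bounds the difference quotient on both sides. Finally, the system itself makes the perturbed pairs converge in norm along subsequences, because $\mu$ stays in a bounded interval and the Hessian is compact.

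The ingredients are classical. Inequality (2.2), the scalar equation for $\mu$ and the easy and hard cases come from the theory of trust regions [8, 11, 12, 13]; see [9, Lemma 3.2] for the underlying identity in Hilbert space and [7] for sensitivity in finite dimension. Comparing saddle points at two values of a parameter is the device behind the envelope theorems of Correa and Seeger [4] and of Milgrom and Segal [10]. For the worst case compliance it reduces to Danskin's argument [5]. General theorems of this kind (see also [14]) leave their existence and stability hypotheses to be verified, and we invoke none of them. The use of the Banach–Steinhaus theorem is taken from [1, Lemma 4.2]. Our contribution is the short route through these ingredients, together with the weaker hypothesis that it allows.

Section 1 fixes the setting. Section 2 determines the critical loads and the dual solution, and Section 3 differentiates the optimal values. The topological derivative follows in Section 4.

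## 1. General setting

Let $\mathcal H\ne\{0\}$ be a real Hilbert space. With each admissible domain $\Omega$ come a reflexive Banach space $\mathcal V_\Omega$, a self-adjoint positive definite isomorphism $A_\Omega:\mathcal V_\Omega\to\mathcal V'_\Omega$, a compact injective linear operator $B_\Omega:\mathcal H\to\mathcal V'_\Omega$, and a nominal load $\bar f_\Omega\in\mathcal V'_\Omega$. The compliance of a load $f$ is $\mathcal C(\Omega,f)=\frac12\langle f,A_\Omega^{-1}f\rangle$, and $C_\Omega(\xi)=\mathcal C(\Omega,\bar f_\Omega+B_\Omega\xi)$.

Let $W$ be the space of functionals
$$C(\xi)=\tfrac12\langle Q\xi,\xi\rangle+\langle b,\xi\rangle+c,$$
with $Q$ compact and self-adjoint, $b\in\mathcal H$ and $c\in\mathbb R$. It is normed by $\|Q\|+\|b\|+|c|$. The number $\lambda=\sup_{\|\xi\|=1}\langle Q\xi,\xi\rangle$ depends continuously on $C$. Hence the sets
$$U=\{C\in W:\lambda>0\},\qquad U_\alpha=\{C\in U:c<\alpha\}$$
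are open. The functional $C_\Omega$ corresponds to
$$Q=B_\Omega^*A_\Omega^{-1}B_\Omega,\qquad b=B_\Omega^*A_\Omega^{-1}\bar f_\Omega,\qquad c=\mathcal C(\Omega,\bar f_\Omega).$$
Since $B_\Omega$ is injective, $C_\Omega\in U$. Thus $U_\alpha$ contains all the data allowed by the standing assumptions of [1]. For $C\in U$ we set
$$\varphi(C)=\inf_{C(\xi)\ge\alpha}\tfrac12\|\xi\|^2,\qquad M(C)=\sup_{\|\xi\|\le r}C(\xi),$$
so that $J_{SR}(\Omega)=\varphi(C_\Omega)$ and $J_{WC}(\Omega)=M(C_\Omega)$.

We use two textbook results.

- *Spectral theorem for compact self-adjoint operators.* If $\lambda>0$, then $E=\ker(\lambda I-Q)$ is nonzero, and $\lambda I-Q$ restricts to an isomorphism of $E^\perp$.
- *Banach–Steinhaus theorem.* A pointwise bounded family of bounded linear maps on a Banach space is bounded in norm.

## 2. Critical loads and duality

Throughout this section $C\in U$ is fixed.

### 2.1. Stationary pairs

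We call $(\xi,\mu)$ a *stationary pair* of $C$ if
$$\xi+\mu(Q\xi+b)=0,\qquad -1/\lambda\le\mu\le0.\tag{2.1}$$
If moreover $\xi\neq0$, then $\mu<0$ and $Q\xi+b\ne0$.

**Lemma 2.1.** *If $(\xi,\mu)$ is a stationary pair, then*
$$\tfrac12\|\eta\|^2-\tfrac12\|\xi\|^2\ \ge\ \mu\big(C(\xi)-C(\eta)\big)\qquad\forall\eta\in\mathcal H.\tag{2.2}$$
*Equality holds if and only if $(\eta,\mu)$ is also stationary.*

*Proof.* The quadratic function $\frac12\|\cdot\|^2+\mu C$ has zero gradient at $\xi$. Therefore the two sides of (2.2) differ by $\frac12\langle(I+\mu Q)(\eta-\xi),\eta-\xi\rangle$. Since $I+\mu Q\ge(1+\mu\lambda)I\ge0$, this term is nonnegative, and it vanishes exactly when $(I+\mu Q)(\eta-\xi)=0$. □

Stationary pairs are easy to list. Write $b=b_E+b_\perp\in E\oplus E^\perp$. For $-1/\lambda<\mu\le0$, equation (2.1) has the single solution
$$x(\mu)=-\mu(I+\mu Q)^{-1}b=y(\mu)+\frac{|\mu|}{1+\mu\lambda}\,b_E,\tag{2.3}$$
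where $y(\mu)=-\mu\big((I+\mu Q)_{|E^\perp}\big)^{-1}b_\perp$. The function $y$ is defined and continuous on the closed interval $[-1/\lambda,0]$. We put
$$x_0=y(-1/\lambda)=\big((\lambda I-Q)_{|E^\perp}\big)^{-1}b_\perp .$$
For $\mu=-1/\lambda$, equation (2.1) reads $(\lambda I-Q)\xi=b$. If $b_E=0$, its solution set is $x_0+E$. Note also that
$$C(z+e)=C(z)+\tfrac\lambda2\|e\|^2+\langle b_E,e\rangle\qquad\forall z\in E^\perp,\ e\in E.\tag{2.4}$$

### 2.2. Critical loads for the stability radius

Let $\Xi$ be the set of minimizers in the definition of $\varphi(C)$. The dual problem is to maximize over $\mathbb R$ the function
$$\psi(m)=\inf_{\eta\in\mathcal H}L(\eta,m),\qquad L(\eta,m)=\tfrac12\|\eta\|^2+m\big(C(\eta)-\alpha\big).$$

**Theorem 2.2.** *Let $C\in U_\alpha$. The dual problem has a unique solution $\bar\mu$, and $\psi(\bar\mu)=\varphi(C)$. The set $\Xi$ is nonempty, and the stationary pairs with $C(\xi)=\alpha$ are exactly the elements of $\Xi\times\{\bar\mu\}$. They are given as follows.*

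- *Easy case ($b_E\ne0$) and hard case I ($b_E=0$ and $C(x_0)>\alpha$). Then $\bar\mu$ is the unique root in $]-1/\lambda,0[$ of $C(x(\mu))=\alpha$, and $\Xi=\{x(\bar\mu)\}$.*
- *Hard case II ($b_E=0$ and $C(x_0)\le\alpha$). Then $\bar\mu=-1/\lambda$ and*
$$\Xi=\big\{x_0+e:\ e\in E,\ \tfrac\lambda2\|e\|^2=\alpha-C(x_0)\big\}.$$

*Proof. First step: there is a stationary pair with $C(\xi)=\alpha$.* The function $\mu\mapsto C(x(\mu))$ is continuous on $]-1/\lambda,0]$ and equals $c<\alpha$ at $0$. By (2.3) and (2.4), its limit as $\mu\downarrow-1/\lambda$ is $+\infty$ if $b_E\ne0$, and $C(x_0)$ if $b_E=0$. In the first two cases it therefore takes the value $\alpha$. In hard case II, (2.4) shows that the stationary pairs $(\xi,-1/\lambda)$ with $C(\xi)=\alpha$ are given by the displayed set, which is nonempty because $E\ne\{0\}$.

*Second step: any such pair $(\xi,\mu)$ solves both problems.* As $C(0)<\alpha$, we have $\xi\ne0$, hence $\mu<0$ and $Q\xi+b\ne0$. If $C(\eta)\ge\alpha$, Lemma 2.1 gives
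$$\tfrac12\|\eta\|^2-\tfrac12\|\xi\|^2\ge\mu\big(\alpha-C(\eta)\big)\ge0 .$$
Thus $\varphi(C)=\frac12\|\xi\|^2$. The equality case shows that $\eta\in\Xi$ if and only if $(\eta,\mu)$ is stationary and $C(\eta)=\alpha$.

Inequality (2.2) also says that $\xi$ minimizes $L(\cdot,\mu)$, so $\psi(\mu)=\varphi(C)$. For every real $m$ we have $\psi(m)\le L(\xi,m)=\varphi(C)$. If equality holds, then $\xi$ minimizes $L(\cdot,m)$, whence $\xi+m(Q\xi+b)=0$ and $m=\mu$. So $\mu$ is the unique dual solution. In particular all such pairs share the same $\mu$, and the root found in the first step is unique. □

**Remark 2.3.** Theorem 2.2 contains [1, Theorem 2.5], up to the following changes of notation.

(a) Since $C=\alpha$ on $\Xi$, the constraint $C(\xi)\ge\alpha$ may be replaced by an equality.

(b) In [1] the dual variable is restricted by $I+mQ\ge0$ and $mb\in\operatorname{im}(I+mQ)$. For such $m$, the point $-m(I+mQ)^\dagger b$, where $\dagger$ denotes the pseudo-inverse, is a critical point of the convex function $L(\cdot,m)$. Hence
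$$\psi(m)=-\tfrac{m^2}2\langle(I+mQ)^\dagger b,b\rangle+m(c-\alpha),$$
which is the dual criterion used there. By (2.1), $\bar\mu$ satisfies both restrictions, so the two dual problems have the same value and solution.

(c) Substitution gives
$$C(x(\mu))=c-\tfrac\mu2\big\langle(2I+\mu Q)(I+\mu Q)^{-2}b,b\big\rangle .$$
For $s\ne0$ one has $-\mu(2+\mu s)(1+\mu s)^{-2}=s^{-1}\big((1+\mu s)^{-2}-1\big)$. Thus $C(x(\mu))=\alpha$ is equation (2.14) of [1], written without $Q^{-1}$. When $b_E=0$, the same computation on $E^\perp$ with $\mu=-1/\lambda$ identifies $C(x_0)-\alpha$ with the number $\Delta$ of [1].

### 2.3. Critical loads for the worst case compliance

This subsection and Subsection 3.3 are not needed for the stability radius. Let $\Xi_r$ be the set of maximizers in the definition of $M(C)$. The dual problem is now to minimize over $\mathbb R$
$$\chi(m)=\sup_{\eta\in\mathcal H}\Big[C(\eta)-\tfrac m2\big(\|\eta\|^2-r^2\big)\Big].$$

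**Theorem 2.4.** *Let $C\in U$ and $r>0$. The function $\chi$ has a unique minimizer $\bar\nu$, and $\chi(\bar\nu)=M(C)$. The set $\Xi_r$ is nonempty, and the stationary pairs with $\|\xi\|=r$ are exactly the elements of $\Xi_r\times\{-1/\bar\nu\}$.*

- *If $b_E\ne0$ or $\|x_0\|>r$, then $-1/\bar\nu$ is the unique root in $]-1/\lambda,0[$ of $\|x(\mu)\|=r$, and $\Xi_r=\{x(-1/\bar\nu)\}$.*
- *Otherwise $\bar\nu=\lambda$ and $\Xi_r=\{x_0+e:\ e\in E,\ \|e\|^2=r^2-\|x_0\|^2\}$.*

*Proof.* The function $\|x(\mu)\|$ vanishes at $0$. As $\mu\downarrow-1/\lambda$, it tends to $+\infty$ if $b_E\neq0$ and to $\|x_0\|$ if $b_E=0$. This gives a root in the first case. In the second, the displayed set is nonempty and describes the stationary pairs $(\xi,-1/\lambda)$ with $\|\xi\|=r$.

For any stationary pair with $\|\xi\|=r$, put $\nu=-1/\mu>0$. Then (2.2) becomes
$$C(\eta)-\tfrac\nu2\big(\|\eta\|^2-r^2\big)\le C(\xi)\qquad\forall\eta\in\mathcal H.$$
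Hence $M(C)=C(\xi)=\chi(\nu)$, and $\eta\in\Xi_r$ if and only if $(\eta,\mu)$ is stationary and $\|\eta\|=r$. Finally $\chi(m)\ge C(\xi)$ for all $m$. Equality forces $Q\xi+b=m\xi$, that is, $m=\nu$. □

## 3. Semiderivatives of the robust criteria

### 3.1. Notation and a compactness lemma

In this section $C\in U$, and we consider perturbations
$$C_n=C+t_nD_n,\qquad t_n>0,\quad t_n\to0,\quad D_n\in W,\quad D_n(\xi)\to D(\xi)\in\mathbb R\quad\forall\xi\in\mathcal H.\tag{3.1}$$
The objects attached to $C_n$ are denoted by $Q_n$, $b_n$, $\lambda_n$.

**Lemma 3.1.** *Assume (3.1).*

1. *We have $C_n\to C$ in $W$, and $D_n(\xi_n)\to D(\xi)$ whenever $\xi_n\to\xi$ in norm.*
2. *If $(\xi_n,\mu_n)$ is a stationary pair of $C_n$ for all large $n$ and $(\xi_n)$ is bounded, then a subsequence converges in norm to a stationary pair of $C$.*

*Proof.* (1) The constant, linear and bilinear parts of $D_n$ are
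$$D_n(0),\qquad \tfrac12\big(D_n(\xi)-D_n(-\xi)\big),\qquad D_n(\xi+\eta)-D_n(\xi)-D_n(\eta)+D_n(0).$$
They are pointwise bounded. By the Banach–Steinhaus theorem, applied twice for the bilinear part, $(D_n)$ is bounded in $W$. Hence $C_n\to C$, and the $D_n$ have a common Lipschitz constant on each ball. This proves the second claim.

(2) We have $-1/\lambda_n\le\mu_n\le0$ and $\lambda_n\to\lambda>0$. Since $Q$ is compact, we can extract a subsequence along which $\mu_n\to\mu_*\in[-1/\lambda,0]$ and $Q\xi_n$ converges in norm. Then
$$\xi_n=-\mu_n\big(Q\xi_n+(Q_n-Q)\xi_n+b_n\big)$$
converges in norm as well, and the limit pair satisfies (2.1). □

### 3.2. Semiderivative of the stability radius

**Theorem 3.2.** *Let $C\in U_\alpha$, with $\Xi$ and $\bar\mu$ as in Theorem 2.2. Under (3.1),*
$$\lim_{n\to\infty}\frac{\varphi(C_n)-\varphi(C)}{t_n}=\min_{\xi\in\Xi}\ \bar\mu\,D(\xi).$$

*Proof.* For large $n$ we have $C_n\in U_\alpha$. Theorem 2.2 then provides a stationary pair $(\xi_n,\mu_n)$ of $C_n$ with $C_n(\xi_n)=\alpha$ and $\varphi(C_n)=\frac12\|\xi_n\|^2$. For any $\xi\in\Xi$,
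$$\alpha-C(\xi_n)=t_nD_n(\xi_n),\qquad \alpha-C_n(\xi)=-t_nD_n(\xi).$$
Apply (2.2) to $C$ at $(\xi,\bar\mu)$ with $\eta=\xi_n$, and then to $C_n$ at $(\xi_n,\mu_n)$ with $\eta=\xi$. This gives
$$\bar\mu\,D_n(\xi_n)\ \le\ \frac{\varphi(C_n)-\varphi(C)}{t_n}\ \le\ \mu_n\,D_n(\xi)\qquad\forall\xi\in\Xi.\tag{3.2}$$

As $|\mu_n|\le1/\lambda_n$, the right-hand side is bounded for fixed $\xi$. Hence $(\xi_n)$ is bounded. By Lemma 3.1, every subsequence has a further subsequence along which $(\xi_n,\mu_n)$ converges to a stationary pair $(\xi_*,\mu_*)$ of $C$. Since $C(\xi_*)=\lim C_n(\xi_n)=\alpha$, Theorem 2.2 gives $\xi_*\in\Xi$ and $\mu_*=\bar\mu$.

Along this subsequence the outer terms of (3.2) tend to $\bar\mu D(\xi_*)$ and $\bar\mu D(\xi)$. So $\xi_*$ minimizes $\bar\mu D$ over $\Xi$, and the choice $\xi=\xi_*$ shows that the quotient tends to this minimum. The limit does not depend on the subsequence, so the whole sequence converges. □

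Convergence in $W$ implies pointwise convergence, and the derivative of $L(\xi,\bar\mu)$ with respect to $C$ in the direction $D$ is $\bar\mu D(\xi)$. We thus recover [1, Theorem 3.6].

**Corollary 3.3.** *At every $C\in U_\alpha$ and in every direction $D\in W$, the function $\varphi$ has the Hadamard semiderivative*
$$\varphi'(C,D):=\lim_{t\downarrow0,\ D'\to D}\frac{\varphi(C+tD')-\varphi(C)}{t}=\min_{\xi\in\Xi}\bar\mu\,D(\xi).$$

**Remark 3.4.** In infinite dimension, Theorem 3.2 covers more perturbations than its corollary. For an orthonormal sequence $(e_n)$, the functionals $D_n(\xi)=\langle\xi,e_n\rangle^2$ tend to $0$ pointwise but have no limit in $W$.

### 3.3. Semiderivative of the worst case compliance

**Theorem 3.5.** *Let $C\in U$ and $r>0$. Under (3.1),*
$$\lim_{n\to\infty}\frac{M(C_n)-M(C)}{t_n}=\max_{\xi\in\Xi_r}D(\xi).$$
*In particular, this is the Hadamard semiderivative of $M$ at $C$ in any direction $D\in W$.*

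*Proof.* For large $n$, Theorem 2.4 gives a stationary pair $(\xi_n,\mu_n)$ of $C_n$ with $\|\xi_n\|=r$ and $M(C_n)=C_n(\xi_n)$. From $M(C_n)\ge C_n(\xi)$ and $M(C)\ge C(\xi_n)$ we get
$$D_n(\xi)\le\frac{M(C_n)-M(C)}{t_n}\le D_n(\xi_n)\qquad\forall\xi\in\Xi_r.$$
By Lemma 3.1 and Theorem 2.4, every subsequence has a further subsequence along which $\xi_n\to\xi_*\in\Xi_r$. Then $\xi_*$ maximizes $D$ over $\Xi_r$, and the choice $\xi=\xi_*$ shows that the quotient tends to this maximum. □

## 4. Topological derivatives

Let $(\Omega_t)$ be a family of admissible domains, defined for small $t\ge0$, with $\Omega_0=\Omega$. Typically, $\Omega_t$ differs from $\Omega$ by a small inclusion whose volume is proportional to $t$.

**Assumption 4.1.** For each $\xi\in\mathcal H$, the function $t\mapsto C_{\Omega_t}(\xi)$ has a finite right derivative $D(\xi)$ at $0$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and that $\alpha>C_\Omega(0)$. Let $\Xi$ and $\bar\mu$ be given by Theorem 2.2 for $C_\Omega$. Then $t\mapsto J_{SR}(\Omega_t)$ has the right derivative*
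$$\frac{d}{dt}\big[J_{SR}(\Omega_t)\big]_{|t=0}=\min_{\xi\in\Xi}\bar\mu\,D(\xi).\tag{4.1}$$
*In particular, let $\bar f_{\Omega_t}=B_{\Omega_t}\bar\xi$ with $\bar\xi\in\mathcal H$ fixed and $\alpha>C_\Omega(0)$. Suppose that, for some self-adjoint operator $G_\Omega$ and each fixed $f\in\mathcal H$,*
$$\mathcal C(\Omega_t,B_{\Omega_t}f)=\mathcal C(\Omega,B_\Omega f)+t\langle f,G_\Omega f\rangle+o(t).\tag{4.2}$$
*Then*
$$\frac{d}{dt}\big[J_{SR}(\Omega_t)\big]_{|t=0}=\min_{\xi\in\Xi}\ \bar\mu\,\big\langle\bar\xi+\xi,\ G_\Omega(\bar\xi+\xi)\big\rangle.\tag{4.3}$$

*Proof.* For any sequence $t_n\downarrow0$, the functionals $D_n=(C_{\Omega_{t_n}}-C_\Omega)/t_n$ satisfy (3.1). Theorem 3.2 gives (4.1). Taking $f=\bar\xi+\xi$ in (4.2) shows that Assumption 4.1 holds with $D(\xi)=\langle\bar\xi+\xi,G_\Omega(\bar\xi+\xi)\rangle$, which gives (4.3). □

Formula (4.3) is [1, Theorem 4.3], with the remainder $O(t^{1+\delta})$ relaxed to $o(t)$. Under Assumption 4.1, the same proof with Theorem 3.5 gives
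$$\frac{d}{dt}\big[J_{WC}(\Omega_t)\big]_{|t=0}=\max_{\xi\in\Xi_r}D(\xi).$$

**Remark 4.3.** In (4.2), $G_\Omega$ represents the derivative of the compliance, so the Hessian $Q$ has weak derivative $2G_\Omega$. This is the normalization used in the proof of [1, Theorem 4.3]. If $G_\Omega$ is instead read as the derivative of $Q$, as in the wording of [1, Assumption 4.1], the right-hand side of (4.3) must be halved.

## References

[1] S. Amstutz and M. Ciligot-Travain. A notion of compliance robustness in topology optimization. *ESAIM Control Optim. Calc. Var.*, 22(1):64–87, 2016. Statement and equation numbers refer to the preprint of 13 February 2014.

[2] J. F. Bonnans and A. Shapiro. *Perturbation analysis of optimization problems*. Springer, New York, 2000.

[3] E. Cherkaev and A. Cherkaev. Principal compliance and robust optimal design. *J. Elasticity*, 72:71–98, 2003.

[4] R. Correa and A. Seeger. Directional derivative of a minimax function. *Nonlinear Anal.*, 9(1):13–22, 1985.

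[5] J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 14(4):641–664, 1966.

[6] F. de Gournay, G. Allaire, and F. Jouve. Shape and topology optimization of the robust compliance via the level set method. *ESAIM Control Optim. Calc. Var.*, 14(1):43–70, 2008.

[7] O. Flippo and B. Jansen. Duality and sensitivity in nonconvex quadratic optimization over an ellipsoid. *European J. Oper. Res.*, 94(1):167–178, 1996.

[8] D. M. Gay. Computing optimal locally constrained steps. *SIAM J. Sci. Statist. Comput.*, 2(2):186–197, 1981.

[9] S. Gonzalez Zerbo, A. Maestripieri, and F. Martínez Pería. Quadratic programming with one quadratic constraint in Hilbert spaces. arXiv:2303.05204, 2023.

[10] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[11] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4(3):553–572, 1983.

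[12] D. C. Sorensen. Newton's method with a model trust region modification. *SIAM J. Numer. Anal.*, 19(2):409–426, 1982.

[13] R. J. Stern and H. Wolkowicz. Indefinite trust region subproblems and nonsymmetric eigenvalue perturbations. *SIAM J. Optim.*, 5(2):286–313, 1995.

[14] K. Sturm. First-order differentiability properties of a class of equality constrained optimal value functions with applications. *J. Nonsmooth Anal. Optim.*, 1:6034, 2020.
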